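# Sharp Smoothness Thresholds for a BFGS Proximal Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The BFGS proximal method of Bonnans, Gilbert, Lemaréchal and Sagastizábal minimizes every convex function that has a nonempty bounded set of minima and a locally Lipschitz gradient. We determine how far the Lipschitz assumption can be weakened. In three or more variables it cannot be replaced by any weaker concave modulus of continuity. In two variables, a locally α-Hölder gradient guarantees convergence if and only if α > 1/2. For functions of three or more variables that are uniformly convex of order ρ ≥ 2, the exact condition is α ≥ (ρ−1)/(ρ+1), which gives 1/3 in the strongly convex case. In our counterexamples the first trial stepsize is always accepted. If a curvature test is added to the line-search, differentiability can replace the Lipschitz assumption in every dimension.

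**Key-words:** BFGS update, convex optimization, counterexample, global convergence, Hölder gradient, proximal point, variable metric.

## 1. Introduction.

This paper concerns the problem

$$\min\{f(x):x\in\mathbb R^N\},\tag{1}$$

where $f$ is convex and differentiable, with a nonempty bounded set of minima. These assumptions hold throughout. They imply that the level sets of $f$ are compact and that $g:=\nabla f$ is continuous.

Given an iterate $x_n$ and a symmetric positive definite matrix $M_n$, the *proximal point* $x_n^p$ minimizes $f(x)+\frac12\langle M_n(x-x_n),x-x_n\rangle$. With $s_n^p:=x_n^p-x_n$ and $g_n^p:=g(x_n^p)$, it is characterized by

$$g_n^p=-M_ns_n^p.\tag{2}$$

We write $g_n:=g(x_n)$ and

$$q_n:=\langle M_ns_n^p,s_n^p\rangle,\qquad \delta_n:=f(x_n)-f(x_n^p)-\tfrac12q_n,\qquad M[s]:=M-\frac{Mss^{\rm T}M}{\langle Ms,s\rangle}.$$

Bonnans, Gilbert, Lemaréchal and Sagastizábal [3, §4] introduced the following method.

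- **BFGS proximal algorithm (BFGS-AP3):**

STEP 0: Fix $x_1$, a positive definite $M_1$ and $m\in\,]0,1[$. Set $n=1$.

STEP 1: Stop if $g_n=0$. Otherwise compute $x_n^p$.

STEP 2: Find $t_n\ge1$ such that $s_n:=t_ns_n^p$, $x_{n+1}:=x_n+s_n$ and $y_n:=g_{n+1}-g_n$ satisfy

$$f(x_{n+1})\le f(x_n)-m\delta_n,\qquad\langle y_n,s_n\rangle>0.\tag{3}$$

The value $t_n=2$ must be chosen if it is acceptable.

STEP 3: Set

$$M_{n+1}:=M_n[s_n]+\frac{y_ny_n^{\rm T}}{\langle y_n,s_n\rangle},\tag{4}$$

replace $n$ by $n+1$ and return to Step 1.

A run *succeeds* if it stops or if $f(x_n)\to\min f$. Otherwise it *fails*, and none of its accumulation points solves (1). By Theorem 4.2 of [3], every run succeeds when $g$ is locally Lipschitz continuous.

One may suspect that this assumption is an artifact of the proof. The proximal step needs no smoothness, and neither does the general convergence result [3, Theorem 2.3]. The Lipschitz constant serves only to bound the growth of $\operatorname{tr}M_n$. We therefore ask how much smoothness the method really needs.

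Call *modulus* a concave increasing bijection $\omega$ of $[0,\infty[$. We write $f\in C^{1,\omega}$ if $|g(x)-g(x')|\le C\omega(|x-x'|)$ on each bounded set, with $C$ depending on the set. For $\omega(t)=t^\alpha$, $\alpha\in\,]0,1]$, we write $f\in C^{1,\alpha}$. We say that $f$ is *uniformly convex of order* $\rho\ge2$ if, for some $c>0$,

$$\langle g(x)-g(x'),x-x'\rangle\ge c|x-x'|^\rho\quad\text{for all }x,x'.\tag{5}$$

Our results are as follows.

| Setting | All runs succeed, for all $f$ in the class | Theorems |
|---|---|---|
| $N=1$ | always | 2.6 |
| $N=2$, $f\in C^{1,\alpha}$ | iff $\alpha>1/2$ | 2.6, 3.3 |
| $N\ge3$, $f\in C^{1,\omega}$ | iff $\omega(t)=O(t)$ as $t\downarrow0$ | 4.3 and [3] |
| $N\ge3$, $f\in C^{1,\alpha}$ with (5) | iff $\alpha\ge(\rho-1)/(\rho+1)$ | 2.5, 4.4 |
| any $N$, curvature test added to (3) | always | 2.3 |

We know of no earlier weakening of the assumption in [3, Theorem 4.2], and of no earlier failing run of this algorithm. Later proximal quasi-Newton methods such as [4], [8] take their secant pairs from a regularized problem, where Lipschitz continuity is automatic. The closest results concern the ordinary BFGS method with a Wolfe line-search. Powell [10] proved its convergence on smooth convex functions. Guo and Lewis [7] and Xie [11] extended this to some structured nonsmooth functions, and [11] also exhibits failure on nonsmooth convex functions. Those failures occur at points where the gradient jumps, a mechanism not available here.

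We borrow two ideas. Keeping the negative term in the trace identity is due to Powell [10]. Prescribing the iterates first and fitting a function afterwards is the approach of the nonconvex BFGS examples [6], [9]; Bolte and Pauwels [2] use convex interpolation to build counterexamples for other algorithms.

Section 2 isolates the iterations responsible for a failure and derives the positive results. Section 3 treats the planar counterexample. Section 4 builds one family of runs in $\mathbb R^3$, which yields both remaining negative results. Section 5 lists what is left open.

## 2. Global Convergence.

In this section $C$ denotes positive constants independent of $n$.

**2.1. Failing runs.** We begin with a standard fact about

$$D(x,x'):=f(x')-f(x)-\langle g(x),x'-x\rangle,$$

a quantity lying between $0$ and $\langle g(x')-g(x),x'-x\rangle$.

LEMMA 2.1. *Let $x,x'$ range over a bounded set. Then $g(x')-g(x)\to0$ when $D(x,x')\to0$. If $f\in C^{1,\alpha}$, then $|g(x')-g(x)|^{1+1/\alpha}\le CD(x,x')$.*

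*Proof.* Let $y:=g(x')-g(x)\ne0$, and let $\varpi$ be the modulus of uniform continuity of $g$ on the unit neighborhood of the set. The function $D(x,\cdot)$ is nonnegative at $x'-ty/|y|$, so $D(x,x')\ge t(|y|-\varpi(t))$ for $t\in[0,1]$. This gives the first claim. For the second, take $t=\varepsilon|y|^{1/\alpha}$ with $\varepsilon$ small and fixed. □

Set

$$\eta_n:=\langle y_n,s_n\rangle,\qquad b_n:=\frac{|g_n^p|^2}{q_n},\qquad c_n:=\frac{|y_n|^2}{\eta_n},\qquad T_n:=\operatorname{tr}M_n .$$

By (2) and (4),

$$T_{n+1}=T_n-b_n+c_n.\tag{6}$$

When $f\in C^{1,\alpha}$, Lemma 2.1 gives

$$c_n\le C\eta_n^{-\gamma},\qquad\gamma:=\frac{1-\alpha}{1+\alpha}.\tag{7}$$

The analysis centers on the set $\mathcal I:=\{n:c_n\ge b_n/2\}$.

LEMMA 2.2. *A failing run has the following properties.*

(i) *$q_n\to0$, $g_n^p-g_n\to0$ and $1/C\le|g_n^p|\le C$. In particular $b_n\to\infty$.*

(ii) *The set $\mathcal I$ is infinite. Along $\mathcal I$, $y_n\to0$ and $\eta_n/q_n\to0$.*

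(iii) *For large $n\in\mathcal I$,*

$$\tfrac12q_n\le\sqrt{q_{n+1}\eta_n}+|g_{n+1}^p-g_{n+1}|\,|s_n|.\tag{8}$$

*Proof.* All the points $x_n,x_n^p$ lie in a compact level set, and (3) implies $\delta_n\to0$. Since $\delta_n=D(x_n^p,x_n)+q_n/2$, both terms tend to $0$, and Lemma 2.1 gives $g_n^p-g_n\to0$. Moreover $\lim f(x_n^p)=\lim f(x_n)>\min f$, so $g_n^p$ stays away from $0$. This proves (i).

If $\mathcal I$ were finite, (6) would drive $T_n$ to $-\infty$. For $n\in\mathcal I$ we have $\eta_n\le C|y_n|^2q_n$. Thus $\eta_n\to0$, then $y_n\to0$ by Lemma 2.1, and finally $\eta_n/q_n\to0$.

For (iii), monotonicity of $g$ gives $\langle g_n,s_n\rangle\le\langle g_n^p,s_n\rangle=-t_nq_n\le-q_n$. Hence $\langle g_{n+1},s_n\rangle\le-q_n+\eta_n\le-q_n/2$ for large $n\in\mathcal I$. On the other hand $M_{n+1}s_n=y_n$, so the Cauchy-Schwarz inequality gives

$$|\langle g_{n+1}^p,s_n\rangle|=|\langle M_{n+1}s_{n+1}^p,s_n\rangle|\le\sqrt{q_{n+1}\eta_n}.$$

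Subtracting yields (8). □

**2.2. A curvature test.** By (ii), a failing run must take steps along which $f$ is almost affine. A test of Wolfe type excludes them.

THEOREM 2.3. *Fix $m'\in\,]0,1[$ and, in Step 2, accept a stepsize only if it satisfies both (3) and*

$$\langle y_n,s_n\rangle\ge m'q_n.\tag{9}$$

*Then an interval of acceptable stepsizes exists at each iteration, and every run succeeds.*

*Proof.* The function $t\mapsto f(x_n+ts_n^p)$ has slope $-q_n<0$ at $t=1$, so it has a minimizer $t>1$. There $f(x_{n+1})\le f(x_n)-\delta_n$ and $\eta_n=-\langle g_n,s_n\rangle\ge q_n$. Thus (3) and (9) hold strictly, hence also for nearby stepsizes. The proof of Lemma 2.2 uses only (2)–(4) and $t_n\ge1$, and its conclusion (ii) contradicts (9). □

REMARK 2.4. The test (9) preserves the superlinear convergence result [3, Theorem 4.8]. One only has to check that $t_n=2$ is still accepted under the hypotheses of [3, Theorem 4.6]. The last estimates in the proof of that theorem show that this stepsize gives $\eta_n=-(1+o(1))\langle g_n,s_n\rangle$, which is at least $(2+o(1))q_n$. □

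From now on the line-search is the original one, without (9).

**2.3. Uniformly convex functions.**

THEOREM 2.5. *Suppose that $f\in C^{1,\alpha}$ satisfies (5) and that $\alpha\ge(\rho-1)/(\rho+1)$. Then every run succeeds.*

*Proof.* The condition on $\alpha$ means $\gamma\le1/\rho$. In a failing run, (7) gives for $n\in\mathcal I$

$$1/q_n\le Cc_n\le C\eta_n^{-1/\rho}.$$

Hence $\eta_n\le Cq_n^\rho\le Cq_n^2$ and, by (5), $|s_n|\le Cq_n$. By Lemma 2.2 (i), both terms on the right of (8) are then $o(q_n)$, which is impossible. □

**2.4. One and two variables.** In the plane, we show that the trace gained at an iteration of $\mathcal I$ is lost at the next one.

THEOREM 2.6. *Every run succeeds if $N=1$, or if $N=2$ and $f\in C^{1,\alpha}$ with $\alpha>1/2$.*

*Proof.* Consider a failing run. If $N=1$, then $c_n/b_n=|y_n|/(t_n|g_n^p|)$. This tends to $0$ along $\mathcal I$, against the definition of $\mathcal I$.

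Let $N=2$ and $\alpha>1/2$, so that $\gamma<1/3$. The matrix $M_n[s_n]$ has rank one, kernel $\mathbb Rs_n$ and trace $k_n:=T_n-b_n>0$. Compute $\det M_{n+1}$ once from (4), and once from

$$M_{n+1}=M_{n+1}[s_{n+1}]+g_{n+1}^p(g_{n+1}^p)^{\rm T}/q_{n+1}.$$

This gives

$$\frac{k_n\eta_n}{|s_n|^2}=\frac{k_{n+1}q_{n+1}}{|s_{n+1}^p|^2}.$$

The steps are bounded, and $1/|s_n|\le|g_n^p|/q_n\le Cb_n$. Therefore

$$k_{n+1}/k_n\le C\eta_nb_n^2b_{n+1}.\tag{10}$$

Take $n\in\mathcal I$ large. We claim that

$$b_{n+1}\ge c_n.\tag{11}$$

Otherwise $k_{n+1}=k_n+c_n-b_{n+1}>k_n$, whereas (10) and (7) give $k_{n+1}/k_n\le C\eta_nc_n^3\le C\eta_n^{1-3\gamma}<1$.

By (11),

$$q_{n+1}\eta_n\le C\eta_n/c_n=C|y_n|^2/c_n^2\le C|y_n|^2q_n^2=o(q_n^2).$$

So (8) implies $|g_{n+1}^p-g_{n+1}|\ge q_n/C$. Using $t_{n+1}\ge1$, monotonicity of $g$ and Lemma 2.1, we obtain

$$\eta_{n+1}\ge\langle g_{n+1}^p-g_{n+1},s_{n+1}^p\rangle\ge q_n^{1+1/\alpha}/C.$$

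Then (7) gives $c_{n+1}\le Cq_n^{-(1-\alpha)/\alpha}=o(b_n)$. Together with (6) and (11), this shows $T_{n+2}\le T_n-b_n/2$.

For $n\notin\mathcal I$ we have $T_{n+1}\le T_n-b_n/2$. Hence $\min(T_{n+1},T_{n+2})\le T_n-1$ for all large $n$, which contradicts $T_n>0$. □

## 3. A Counterexample in the Plane.

We call $f$ a *counterexample* if there is a point $x_1$ with the following property: starting from $x_1$ and $M_1=I$, and for every $m\in\,]0,1[$, the stepsize $2$ is accepted at all iterations and $g_n$ tends to a nonzero vector. Such a run fails, however the line-search is implemented.

The algorithm and our function classes are invariant under linear changes of variables. It is therefore enough to produce such a run with some positive definite $M_1$.

**3.1. Formal runs.** A *formal run* consists of a bounded sequence of points $x_n$, vectors $g_n$ and positive definite matrices $M_n$ that satisfy (4) and

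$$\langle y_n,s_n\rangle>0,\qquad\langle g_{n+1},s_n\rangle\le0,\tag{12}$$

where $s_n:=x_{n+1}-x_n$ and $y_n:=g_{n+1}-g_n$. No function is given yet. We *define*

$$x_n^p:=x_n+\tfrac12s_n,\qquad g_n^p:=-\tfrac12M_ns_n.$$

The pairs $(x_1,g_1),(x_1^p,g_1^p),(x_2,g_2),\dots$ are the *nodes* of the run, denoted $(X_i,G_i)$ in this order.

LEMMA 3.1. *If $\nabla f(X_i)=G_i$ at all nodes of a formal run, then* (BFGS-AP3) *generates this run from $(x_1,M_1)$, with $t_n=2$ for all $n$.*

*Proof.* By (2), $x_n^p$ is the proximal point. By (12) and convexity, $f(x_{n+1})\le f(x_n^p)\le f(x_n)-\delta_n$. So the stepsize $2$ satisfies (3). □

To obtain $f$ we use the convex extension theorem of Azagra, Le Gruyer and Mudarra [1, Theorem 4.11], in the following form.

THEOREM 3.2 ([1]). *Let $\omega$ be a modulus, and let $(X_i,G_i,F_i)\in\mathbb R^N\times\mathbb R^N\times\mathbb R$ satisfy, for some $C$ and all $i,k$,*

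$$|G_i-G_k|\,\omega^{-1}(|G_i-G_k|)\le CD_{ik},\qquad D_{ik}:=F_k-F_i-\langle G_i,X_k-X_i\rangle.\tag{13}$$

*Then some convex function of class $C^{1,\omega}$ has value $F_i$ and gradient $G_i$ at every $X_i$.*

Our points $X_i$ will lie in a ball. Adding the squared distance to this ball preserves the data and the class $C^{1,\omega}$, and it makes the set of minima nonempty and bounded.

We always assign the values by the trapezoidal rule:

$$F_{l+1}-F_l:=\langle\bar G_l,X_{l+1}-X_l\rangle,\qquad\bar G_l:=\tfrac12(G_l+G_{l+1}).$$

For $i<k$ this gives

$$D_{ik}=\sum_{l=i}^{k-1}\langle\bar G_l-G_i,X_{l+1}-X_l\rangle,\qquad D_{ki}=\sum_{l=i}^{k-1}\langle G_k-\bar G_l,X_{l+1}-X_l\rangle.\tag{14}$$

Both of our constructions proceed in *cycles*. Cycle $j$ consists of iterations $2j-1$ and $2j$, and owns the four nodes at $x_{2j-1},x_{2j-1}^p,x_{2j},x_{2j}^p$. The first three of these form *group* $j$. Within a cycle we write $g,g^p,M,s,y$ for the data of the first iteration, put a tilde on those of the second, and use the subscript $+$ for the next cycle.

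**3.2. The exponent one half.** In the next example the iterates cross a vertical strip back and forth. Each crossing is almost affine and makes the matrix large. A short vertical step then prepares the next crossing.

THEOREM 3.3. *There is a counterexample $f\in C^{1,1/2}$ on $\mathbb R^2$. It belongs to $C^{1,\alpha}$ for every $\alpha\le1/2$.*

*Proof.* Put $e:=(1,0)$ and, for $j\ge1$,

$$r_j:=2^{-j},\quad\sigma_j:=(-1)^j,\quad\lambda_j:=1+r_j,\quad\mu_j:=\frac{\lambda_j+\lambda_{j+1}}2,\quad h_j:=\frac{r_{j+1}^2}{2\lambda_{j+1}}.$$

*Construction.* At the start of cycle $j$ we shall have, for some reals $\pi_j,d_j$,

$$g=\lambda_j(\pi_j,1),\qquad s=(\sigma_j,-\sigma_j\pi_j-d_j),\qquad Ms=-2g,\qquad M_{22}<4/r_j.\tag{15}$$

Thus $g^p=g$, and $v:=(\pi_j+\sigma_jd_j,1)$ is orthogonal to $s$. For $j=1$ take $x_1=(\frac12,0)$, $\pi_1=0$, $d_1=r_1$ and $M=2gg^{\rm T}/(\lambda_1r_1)+vv^{\rm T}$.

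Assume (15). Then $M[s]=K'vv^{\rm T}$ with $0<K'<4/r_j$. Since $2\mu_j/h_j\ge16/r_j^2$, the number $A:=2\mu_j/h_j-K'$ is positive. For a small $\tau>0$, set

$$v_\tau:=v+\sigma_j\tau e,\qquad y:=A\tau v_\tau,\qquad\tilde g:=g+y.$$

Then $\langle y,s\rangle=A\tau^2$, and (4) gives $\tilde M=K'vv^{\rm T}+Av_\tau v_\tau^{\rm T}$.

The second step is $\tilde s:=(0,-h_j)$, so $\tilde M[\tilde s]=\beta ee^{\rm T}$ for some $\beta>0$. Set

$$w:=\tilde g+\tfrac12\beta\sigma_{j+1}e,\qquad\xi:=1-\lambda_{j+1}/w_2,\qquad\tilde y:=-\xi w.$$

Here $w_2>\lambda_j$, so $\xi>0$ and $\langle\tilde y,\tilde s\rangle=\xi w_2h_j>0$. The vector $g_+:=\tilde g+\tilde y$ has second coordinate $\lambda_{j+1}$, so $\langle g_+,\tilde s\rangle<0$. The update is

$$M_+=\beta ee^{\rm T}+\frac{\xi}{w_2h_j}ww^{\rm T}.$$

Let $s_+$ have first coordinate $\sigma_{j+1}$ and satisfy $\langle w,s_+\rangle=-r_{j+1}^2/\xi$. Then

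$$M_+s_+=\beta\sigma_{j+1}e-2(1-\xi)w=-2g_+ .$$

The vectors $g_+$ and $s_+$ define $\pi_{j+1}$ and $d_{j+1}$ through (15).

As $\tau\to0$, $\tilde M$ tends to the rank-one matrix $(2\mu_j/h_j)vv^{\rm T}$. Hence $\beta\to0$, $w\to g$ and $\xi\to r_{j+1}/\lambda_j$. Consequently $(M_+)_{22}\to2\lambda_{j+1}/r_{j+1}<4/r_{j+1}$, and the four quantities

$$|y|,\qquad|\tilde g^p-\mu_jv|,\qquad|\pi_{j+1}-\pi_j|,\qquad|d_{j+1}-r_{j+1}|$$

tend to $0$. Let $\varepsilon>0$ be a small constant, independent of $j$. Choose $\tau$ so that these four quantities are at most $\varepsilon r_j^3$, that (15) holds for $j+1$, and that

$$\langle\tilde g,s\rangle<0,\qquad|y|^3\le\langle y,s\rangle.\tag{16}$$

The last requirement can be met because its two sides have orders $\tau^3$ and $\tau^2$. This completes the induction, and (12) holds at all iterations.

*Comparison with a model.* The sequence $\pi_j$ has a limit $\pi_\infty$, with $|\pi_j-\pi_\infty|\le2\varepsilon r_j^3$. Replace each point $(u,z)$ by $(u,z+\pi_\infty u)$ and each gradient $(a,\lambda)$ by $(a-\lambda\pi_\infty,\lambda)$. This does not change the $D_{ik}$. In the new coordinates, the data of cycle $j$ are within $O(\varepsilon r_j^3)$ of the model

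$$s=(\sigma_j,-r_j),\quad\tilde s=(0,-h_j),\qquad g=g^p=\tilde g=(0,\lambda_j),\quad\tilde g^p=\mu_j(\sigma_jr_j,1).$$

In particular the points are bounded, so we have a formal run, and $g_n$ has a nonzero limit.

In the model, the values $F_i$ and the second coordinates of the $G_i$ come from a convex function $\Phi$ of the height $z$. Its derivative equals $\lambda_j$ along the first step of cycle $j$, and $\Phi''=r_{j+1}/h_j$ along the second. All points lie in the strip $|u|\le\frac12$. The first coordinate of a model gradient is nonzero only at $x_{2j}^p$, which lies on the boundary of the strip, and there it points outward. So the first coordinates contribute nonnegatively to $D_{ik}$, and the model value of $D_{ik}$ is at least

$$\Phi(z_k)-\Phi(z_i)-\Phi'(z_i)(z_k-z_i).\tag{17}$$

*Interpolation.* Take two distinct nodes that are not in a common group, the earlier one belonging to cycle $j$. The interval between their heights contains one half of the second step of that cycle. Hence (17) is at least $r_{j+1}h_j/8\ge r_j^3/160$. The true $D_{ik}$ differs from its model value by $O(\varepsilon r_j^3)$, because the errors are geometrically summable and the data are bounded. For small $\varepsilon$ we get $D_{ik}\ge r_j^3/200$, while $|G_i-G_k|=O(r_j)$.

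Inside a group, either $G_i=G_k$ and $D_{ik}=0$, or $|G_i-G_k|=|y|$ and $D_{ik}\ge\langle y,s\rangle/4\ge|y|^3/4$, by (14) and (16).

Thus (13) holds with $\omega(t)=\sqrt t$. Theorem 3.2 and Lemma 3.1 conclude the proof. □

## 4. Counterexamples in Three Variables.

With a third variable, the large eigenvalue created by an almost affine step can survive the next iteration. We exploit this by taking two consecutive steps in nearly orthogonal directions.

**4.1. A parametrization of the matrices.** Write the points of $\mathbb R^3$ as $(u,z)\in\mathbb R^2\times\mathbb R$. For $K>0$, $\pi\in\mathbb R^2$ and a symmetric $2\times2$ matrix $B$, let $\mathcal M(K,\pi,B)$ be the matrix of the quadratic form

$$K(z+\langle\pi,u\rangle)^2+\langle Bu,u\rangle .$$

These are Schur complement coordinates. Similar ones are used for the inverse BFGS matrix in [5].

LEMMA 4.1. (i) *Let $M=\mathcal M(K,\pi,B)$ be positive definite, $u\ne0$, $\lambda>0$ and $s:=2(u,-\langle\pi,u\rangle-\lambda/K)$. Then*

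$$-\tfrac12Ms=(\lambda\pi-Bu,\lambda),\qquad M[s]=\mathcal M(K',\pi',B[u]),\qquad\langle(\pi',1),s\rangle=0,$$

*where*

$$\frac1{K'}=\frac1K+\frac{\lambda^2}{K^2\langle Bu,u\rangle},\qquad\pi'=\pi+\frac{\lambda Bu}{K\langle Bu,u\rangle}.$$

(ii) *For $A>0$ and $d\in\mathbb R^2$,*

$$\mathcal M(K,\pi,B)+\mathcal M(A,\pi+d,0)=\mathcal M\Big(K+A,\ \pi+\frac{A}{K+A}d,\ B+\frac{KA}{K+A}dd^{\rm T}\Big).$$

*Proof.* For (i), a shear reduces the claim to $\pi=0$. Then $Ms/2=(Bu,-\lambda)$. With $q:=\langle Bu,u\rangle+\lambda^2/K$, the last diagonal entry of $M[s]$ is $K-\lambda^2/q=K'$, and its off-diagonal block is $\lambda Bu/q=K'\pi'$. The Schur complement is

$$B-\Big(\frac1q+\frac{\lambda^2}{q^2K'}\Big)Buu^{\rm T}B=B[u].$$

The orthogonality follows from $\langle\pi',u\rangle=\lambda/K$. Part (ii) is obtained by completing the square. □

**4.2. A family of formal runs.** Let $e_j:=(1,0)$ for odd $j$ and $e_j:=(0,1)$ for even $j$. In the next statement, $\nu_j$ controls the curvature along the first step of cycle $j$. The essential point is that it can be as small as we wish.

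PROPOSITION 4.2. *Let $P\ge7$. There are $\theta\in\,]0,\frac12]$ and $C>0$ such that the following holds with $r_j:=\theta^{j+2}$. For every sequence $\nu_j\in\,]0,1]$, there is a formal run in $\mathbb R^3$ in which $x_n$ converges, $g_n$ has a nonzero limit, and:*

(i) *two distinct nodes of group $j$ satisfy*

$$D_{ik}\ge\nu_jr_j^{2P-2}/C,\qquad|G_i-G_k|^2\le C\nu_jr_j^{P-2},\qquad|X_i-X_k|\le Cr_j^{P-1};$$

(ii) *any other two distinct nodes, the earlier one belonging to cycle $j$, satisfy*

$$D_{ik}\ge r_j^2/20,\qquad|G_i-G_k|+|X_i-X_k|\le Cr_j;$$

(iii) $|x_{2j+1}-x_{2j-1}-r_j(e_j,0)|\le r_j/5$.

*Proof.* Below, the constants in $O(\cdot)$ do not depend on $\theta$, $j$ or $\{\nu_j\}$. The symbol $o(1)$ denotes a quantity that tends to $0$ with $\theta$, uniformly in $j$ and $\{\nu_j\}$. We fix a small $\theta$ at the end. Put $\kappa:=1/\sqrt2$. In cycle $j$, write $r:=r_j$, $e:=e_j$ and $e':=e_{j+1}$.

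*Induction hypothesis.* At the start of cycle $j$,

$$M=\mathcal M\Big(K,\ \pi,\ \beta ee^{\rm T}+\frac{vv^{\rm T}}{\langle v,e'\rangle}\Big),\qquad g=(\lambda\pi-(1+\nu_j)\ell v,\ \lambda),\qquad\ell:=\frac{\lambda}{\kappa Kr},\tag{18}$$

where

$$\tfrac12\le Kr^P\le2,\qquad0<\beta\le\sqrt\theta,\qquad|v-e'-\kappa e|\le\sqrt\theta,\qquad|\pi|+|\lambda-1|\le\sum_{1\le i<j}\theta^i.\tag{19}$$

In particular $\ell$ is of exact order $r^{P-1}$. For $j=1$ take $x_1=0$, $K=r^{-P}$, $\pi=0$, $\lambda=1$, $\beta=\sqrt\theta$ and $v=e'+\kappa e$.

*First step.* Define $s$ by Lemma 4.1 (i) with $u=\ell e'$. Then $|s|=O(\ell)$,

$$g^p=(\lambda\pi-\ell v,\lambda),\qquad M[s]=\mathcal M(K',\pi',\beta ee^{\rm T}),$$

and

$$\frac1{K'}=\frac1K+\frac{\kappa^2r^2}{\langle v,e'\rangle}=\big(\tfrac12+o(1)\big)r^2,\qquad\pi'=\pi+\frac{\kappa r\,v}{\langle v,e'\rangle}.$$

Set $A:=(\theta r)^{-P}$ and $\tau:=\sqrt{\nu_j/A}$, so that $0<\tau\le\theta r^3$. Define $d$ by

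$$\pi'+d=\pi+r(e+\kappa e')+\tau e'.$$

Then $\langle d,e'\rangle=\tau$ exactly, and $\langle d,e\rangle=(1-\kappa^2+o(1))r=(\frac12+o(1))r$. Choose

$$y:=2A\ell\tau\,(\pi'+d,1).$$

Since $(\pi',1)$ is orthogonal to $s$, we have $\langle(\pi'+d,1),s\rangle=2\ell\tau$. Therefore

$$\langle y,s\rangle=4\nu_j\ell^2,\qquad\frac{yy^{\rm T}}{\langle y,s\rangle}=\mathcal M(A,\pi'+d,0),\qquad|y|=O\big(\sqrt{\nu_j}\,\theta^{-P/2}r^{P/2-1}\big).\tag{20}$$

As $r\le\theta^3$ and $P\ge7$, the last bound implies $|y|=O(\theta r)$. Writing $\tilde g:=g+y=(a,\lambda_+)$, we get

$$a=\lambda\pi+O(\theta r),\qquad\lambda_+=\lambda+O(\theta r).$$

Moreover

$$\langle g^p-g,s\rangle=2\nu_j\ell^2\langle v,e'\rangle\in\big[\tfrac14\langle y,s\rangle,\tfrac34\langle y,s\rangle\big].\tag{21}$$

Hence $\langle\tilde g,s\rangle\le\langle g^p,s\rangle+4\ell^2\le-2\lambda^2/K+4\ell^2<0$, and (12) holds for this step.

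By Lemma 4.1 (ii), $\tilde M=\mathcal M(\tilde K,\tilde\pi,\tilde B)$ with

$$\tilde K=(1+o(1))A,\qquad\tilde\pi=\pi+r(e+\kappa e')+O(\theta r),$$

$$\tilde B=\beta ee^{\rm T}+\frac{K'A}{K'+A}dd^{\rm T}=\tfrac12ee^{\rm T}+o(1).$$

The matrix $\tilde B$ is positive definite because $\beta,\tau>0$. Also $\langle\tilde Be',e'\rangle\le K'\tau^2=O(\theta^2)$.

*Second step.* Define $\tilde s$ by Lemma 4.1 (i), applied to $\tilde M$ with $u=re/2$ and with $\lambda_+$ in place of $\lambda$. Then

$$\tilde s=r(e,0)+O(\theta r),\qquad\tilde g^p=\big(\lambda_+\tilde\pi-\tfrac14re+o(1)r,\ \lambda_+\big).\tag{22}$$

The matrix $\tilde B[e]$ has kernel $\mathbb Re$, so $\tilde M[\tilde s]=\mathcal M(K_+,\pi_+,\beta_+e'e'^{\rm T})$, where

$$K_+=(1+o(1))A,\qquad\pi_+=\tilde\pi+O\big(1/(Ar)\big)=\tilde\pi+O(\theta r),\qquad0<\beta_+\le\langle\tilde Be',e'\rangle.$$

Let $\ell_+:=\lambda_+/(\kappa K_+\theta r)$, and choose

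$$v_+:=\frac{\lambda_+\pi_+-a}{r+(1+\nu_{j+1})\ell_+}=e+\kappa e'+O(\theta),\qquad\tilde y:=(rv_+,0).$$

Then $\langle\tilde y,\tilde s\rangle=r^2\langle v_+,e\rangle>0$ and

$$M_+=\mathcal M\Big(K_+,\ \pi_+,\ \beta_+e'e'^{\rm T}+\frac{v_+v_+^{\rm T}}{\langle v_+,e\rangle}\Big),\qquad g_+=\tilde g+\tilde y=(\lambda_+\pi_+-(1+\nu_{j+1})\ell_+v_+,\ \lambda_+).$$

Since $(\pi_+,1)$ is orthogonal to $\tilde s$, we have $\langle g_+,\tilde s\rangle=-(1+\nu_{j+1})\ell_+r\langle v_+,e\rangle<0$. So (12) holds again.

The roles of $e$ and $e'$ are exchanged in the next cycle, so we have recovered (18). For small $\theta$, the estimates above, together with $|\pi_+-\pi|+|\lambda_+-\lambda|=O(r)$, give (19) for $j+1$. The induction is complete.

*Estimates on the nodes.* Points and gradients move by $O(r_j)$ during cycle $j$. They therefore converge, and the limit $g_\infty$ of the gradients has last coordinate $1+O(\theta)\ne0$. Property (iii) and the upper bound in (ii) are now clear.

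By (21), the slope along $s$ increases by at least $\langle y,s\rangle/4$ on each half of the first step. So (14) gives $D_{ik}\ge\langle y,s\rangle/16$ inside a group. With (20) and $|g^p-g|=O(\nu_j\ell)$, this proves (i), with a constant $C$ that depends on $\theta$.

It remains to prove the lower bound in (ii). Each sum in (14) contains at least one half of the step $\tilde s$ of cycle $j$. The segments outside this step have total length $O(\theta r)$, so they contribute $O(\theta r^2)$. Up to $o(1)$, the component of $(G_l-g_\infty)/r$ along $(e,0)$ equals

$$-1\ \text{ on group }j,\qquad-\tfrac14\ \text{ at }x_{2j}^p,\qquad0\ \text{ at all later nodes.}$$

These values increase by at least $\frac14$ on each half of $\tilde s$. By (22), each half present in the sum thus contributes at least $(\frac1{16}+o(1))r^2$. This proves (ii) for small $\theta$. □

**4.3. Necessity of the Lipschitz condition.** By concavity, the ratio $\omega(t)/t$ of a modulus either stays bounded or tends to $+\infty$ as $t\downarrow0$. The first case is covered by [3, Theorem 4.2]. The next result settles the second.

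THEOREM 4.3. *Let $N\ge3$, and let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$. There is a counterexample $f\in C^{1,\omega}$ on $\mathbb R^N$, on which the iterates converge to a nonoptimal point.*

*Proof.* Let $N=3$ and take $P=7$ in Proposition 4.2. Put $\Gamma_j:=(C\nu_jr_j^{P-2})^{1/2}$. Because $\omega^{-1}(t)=o(t)$, we can choose each $\nu_j$ so small that $\omega^{-1}(\Gamma_j)\le r_j^P\Gamma_j$. Two distinct nodes of group $j$ then satisfy

$$|G_i-G_k|\,\omega^{-1}(|G_i-G_k|)\le r_j^P\Gamma_j^2\le C^2D_{ik}.$$

For the other pairs, (13) follows from (ii), since $\omega^{-1}(t)/t$ is bounded on bounded intervals. Theorem 3.2 and Lemma 3.1 give the result.

For $N>3$, add the squared norm of the extra variables. Start with these variables at $0$ and with a block diagonal $M_1$. They then remain at $0$. □

For instance, the method can fail when the gradient has a modulus equal to $t\log\log(1/t)$ near $0$. Such a gradient is locally Hölder continuous with every exponent below $1$.

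**4.4. The uniformly convex case.** We finally show that the exponent in Theorem 2.5 cannot be lowered.

THEOREM 4.4. *Let $N\ge3$, $\rho\ge2$ and $0<\alpha<(\rho-1)/(\rho+1)$. There is a counterexample $f\in C^{1,\alpha}$ on $\mathbb R^N$, uniformly convex of order $\rho$, on which the iterates converge to a nonoptimal point.*

*Proof.* It suffices to treat $N=3$: extra variables are handled as above, using the $\rho$-th power of their norm. Here $C$ again denotes various constants. Since $\rho(1-\alpha)>1+\alpha$, we can fix $P\ge7$ with

$$(P-1)\rho(1-\alpha)\ge P(1+\alpha).\tag{23}$$

Apply Proposition 4.2 with $\nu_j:=r_j^{(P-1)(\rho-2)}$. Two distinct nodes of group $j$ then satisfy

$$D_{ik}\ge r_j^{(P-1)\rho}/C,\qquad|G_i-G_k|^2\le Cr_j^{(P-1)\rho-P}.$$

By (23), these bounds imply

$$|G_i-G_k|^{1+1/\alpha}\le CD_{ik}.\tag{24}$$

For the other pairs, (24) follows from (ii).

To make the interpolant uniformly convex, we split off a uniformly convex function $h$ whose Hessian is small enough on each group. Consider the independent linear forms

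$$L_1:=u_1+u_2,\qquad L_2:=u_1+2u_2,\qquad L_3:=u_1+u_2+z.$$

For $l=1,2,3$, let $S_l:=\{L_l(x_{2j-1}):j\ge1\}$, and define

$$h(x):=\sum_{l=1}^3H_l(L_l(x)),\qquad H_l''(t):=\operatorname{dist}(t,S_l)^{\rho-2},$$

with $H_l''\equiv1$ if $\rho=2$.

We check that $h$ satisfies (5). By (iii), the points $\zeta_j$ of $S_l$ increase to a limit $\zeta_\infty$, and $r_j/2\le\zeta_{j+1}-\zeta_j\le3r_j$. Hence $\zeta_\infty-\zeta_j\le12(\zeta_{j+1}-\zeta_j)$. It follows that every bounded open interval $J$ contains an open interval of length at least $|J|/14$ that misses $S_l$. This is clear if $J$ contains at most one point of $S_l$. Otherwise let $\zeta_j$ be the first such point, and take the longest of the following three intervals: the part of $J$ to the left of $\zeta_j$, the interval $]\zeta_j,\zeta_{j+1}[$, and the part of $J$ to the right of $\zeta_\infty$. Therefore $\int_JH_l''\ge|J|^{\rho-1}/C$, and

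$$\langle\nabla h(x)-\nabla h(x'),x-x'\rangle\ge\frac1C\sum_{l=1}^3|L_l(x-x')|^\rho .$$

This gives (5), since the forms are independent.

Let $D_{ik}^h$ be the quantity $D_{ik}$ computed from the values and gradients of $h$. On the segment carrying group $j$, we have $|\nabla^2h|\le Cr_j^{(P-1)(\rho-2)}=C\nu_j$. Also $\nabla^2h$ is bounded on a ball containing all the nodes. So (i) and (ii) give, for all pairs,

$$D_{ik}^h+|\nabla h(X_i)-\nabla h(X_k)|^2\le CD_{ik}.$$

Choose $\varepsilon>0$ so that $\varepsilon D_{ik}^h\le D_{ik}/2$ for all $i,k$. By (24), and because $1+1/\alpha\ge2$, the data

$$\big(X_i,\ G_i-\varepsilon\nabla h(X_i),\ F_i-\varepsilon h(X_i)\big)$$

satisfy (13) with $\omega(t)=t^\alpha$. Let $f_0$ be the convex interpolant given by Theorem 3.2. Then $f:=f_0+\varepsilon h$ belongs to $C^{1,\alpha}$, satisfies (5), and has gradient $G_i$ at each $X_i$. Lemma 3.1 concludes the proof. □

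## 5. Conclusion.

For $N\ge3$, the Lipschitz assumption in Theorem 4.2 of [3] is optimal among concave moduli of continuity of the gradient. It can be relaxed in the plane, exactly to the Hölder exponents above $1/2$. For strongly convex functions with $N\ge3$, it can be relaxed exactly to the exponents at least $1/3$.

The obstruction lies in the test $\langle y_n,s_n\rangle>0$. This test keeps the matrices positive definite, but it lets a tiny change of gradient add a very large rank-one term. The quantitative test (9) removes the obstruction for every differentiable convex function with a nonempty bounded set of minima, and it keeps the superlinear convergence result of [3].

We have not determined the threshold for uniformly convex functions of two variables, where Theorems 2.5 and 2.6 give sufficient conditions only. Also, each counterexample provides one failing starting point. We do not know whether failure can occur on an open set of initial data.
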